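\documentclass[preprint,3p,number,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{Global Convergence of Self-Bootstrap EPR for Non-Equilibrium Landscapes with Arbitrary Stationary Currents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The landscape $U=-D\log p$ of a diffusion with stationary density $p$ can be learned without trajectory data by repeatedly minimizing the entropy production rate (EPR) loss under the current model density. Zhao, Liu, Lin and Li proved that this self-bootstrap iteration converges when the stationary current is weak and the initial potential is close to $U$ in $C^{2,\alpha}$. We remove both restrictions by controlling the step length. We relax the EPR update and shorten the step when its residual is large. In dimensions $d\ge4$, we also replace the iterate by an average after a long run of shortened steps. The resulting iteration converges in $C^{2,\alpha}$ from every initial potential, for every current, noise level and dimension, and uses no problem-dependent constant. Convergence persists under inner errors that tend to zero. Let $\omega$ be the relaxation parameter and $\rho$ the energy norm of the linearized update. If $\omega(1+\rho^2)<2$, the step control acts only finitely often and convergence is geometric. This threshold is sharp, and the original iteration is unstable when $\rho>1$. The proof rests on two exact nonlinear identities: an orthogonality relation between the errors before and after an EPR update, and a pointwise recursion for the Bohm potential of the density ratio.
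\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Potential landscapes summarize the long-time behavior of noisy dynamical systems. In biochemical networks and models of cell differentiation, they locate the stable states and compare their occupation probabilities \citep{Wang15,Fang19}. Such systems are usually driven far from equilibrium, so a method for computing landscapes should remain valid when the probability current is strong.

The model studied here is the diffusion
\begin{equation}
 \mathrm{d}X_t=F(X_t)\dd t+\sqrt{2D}\dd B_t,
 \label{eq:sde}
\end{equation}
reflected at the boundary of a bounded domain $\Omega\subset\R^d$. The drift $F$ and the constant $D>0$ are given, and $B_t$ is a Brownian motion. The unknown is the stationary density $p$, or equivalently the landscape $U=-D\log p$.

EPR-Net \citep{zhao2024} obtains $-\nabla U$ as the projection of $F$ onto gradient fields in $L^2(p)$, which requires samples from $p$. The EPR-NF method of Zhao et al.~\citep{zhao2026} projects under the current model density instead, and iterates. Their main theorem gives geometric convergence of the population iteration under two conditions. The linearized update must have norm $b<1$ on a H\"older space, which holds for weak currents, and the initial potential must lie in a small $C^{2,\alpha}$ ball around the solution. We know of no other convergence theorem for this iteration.

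Regression on a model's own samples also appears in self-consistent velocity matching \citep{li2023} and in diffusion samplers, where Blessing et al.~\citep{blessing2026} use damping to stabilize the fixed-point iteration. Shen et al.~\citep{shen2026} characterize the stationary points of a class of such objectives and prove convergence for flow-map learning. In numerical analysis, freezing a coefficient is the Ka\v{c}anov method. Heid and Wihler \citep{heid2022} prove global convergence of a damped version for problems that minimize an energy and have uniformly coercive frozen forms. These results do not cover self-bootstrap EPR. Its linearization is skew-adjoint, and its weight is the exponential of the iterate, so ellipticity may degenerate along the iteration.

Our contributions are as follows.
\begin{itemize}
 \item We prove that self-bootstrap EPR with a residual-based step control converges in $C^{2,\alpha}$ from every initial potential, with no condition on the current, the noise level or the dimension (Theorem~\ref{thm:global}). The inner solves may be inexact (Corollary~\ref{cor:inexact}).
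 \item We find the stability threshold of the constant-step iteration (Theorem~\ref{thm:sharp}). For the iteration of \citep{zhao2026}, it replaces $b<1$ by $\rho<1$, where $\rho\le b$, and it shows that some modification is necessary for strong currents.
 \item For $d\le3$, we show that any given initial potential can also be handled by a sufficiently small constant step (Theorem~\ref{thm:plain}).
\end{itemize}

Section~\ref{sec:setup} recalls the stationary problem and the known local result. Section~\ref{sec:method} defines the step control, and Section~\ref{sec:theory} states the results. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss their scope. The proofs are in \ref{app:proofs}.

\section{Mathematical Setup and Self-Bootstrap EPR}
\label{sec:setup}

We work under the standing hypothesis of \citep{zhao2026}. Integrals are over $\Omega$ unless indicated otherwise.

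\begin{assumption}
\label{ass:main}
Let $0<\alpha<1$. The domain $\Omega$ is bounded, connected and of class $C^{2,\alpha}$, and $F\in C^{1,\alpha}(\overline\Omega)$. The problem
\[
 \nabla\cdot(Fp-D\nabla p)=0\ \text{ in }\Omega,\qquad (Fp-D\nabla p)\cdot n=0\ \text{ on }\partial\Omega
\]
has a unique normalized solution $p\in C^{2,\alpha}(\overline\Omega)$, and $\min p>0$.
\end{assumption}

Put $\bar U=U-\int pU$ and $v=F+\nabla U$. Then $\nabla\cdot(pv)=0$ and $v\cdot n=0$, so
\begin{equation}
 \int p\,v\cdot\nabla\phi=0\qquad\text{for all }\phi\in H^1(\Omega).
 \label{eq:divfree}
\end{equation}
We measure errors in the spaces
\[
 \cH=\Bigl\{h\in H^1(\Omega):\int ph=0\Bigr\},\qquad
 \cX=\bigl\{h\in\cH\cap C^{2,\alpha}(\overline\Omega):\partial_nh=0\bigr\}.
\]
The space $\cX$ carries the $C^{2,\alpha}$ norm, and $\cH$ carries the energy inner product $\langle h,g\rangle_E=\int p\nabla h\cdot\nabla g$.

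\subsection{The EPR update}

A potential $W$ defines the density $q_W=e^{-W/D}/\int e^{-W/D}$. The quantity $D^{-2}\|W-\bar U\|_E^2$ is the Fisher divergence $\int p|\nabla\log p-\nabla\log q_W|^2$. The EPR update is
\begin{equation}
 \cS(W)=\operatorname*{arg\,min}_{V\in\cH}\int q_W|F+\nabla V|^2.
 \label{eq:update}
\end{equation}
Its only fixed point in $\bar U+\cX$ is $\bar U$ \citep{zhao2026}. The constraint $\int pV=0$ fixes an additive constant and has no effect on the densities.

By Schauder theory, $\cS$ maps $C^{1,\alpha}(\overline\Omega)$ into $\bar U+\cX$. Requiring $W_0\in\bar U+\cX$ therefore needs no knowledge of $U$: any $C^{1,\alpha}$ potential enters this class after one update.

\subsection{The known local result}

Let $\cA h=-p^{-1}\nabla\cdot(p\nabla h)$. This operator is an isomorphism from $\cX$ onto the $C^{0,\alpha}$ functions of $p$-mean zero \citep[Appendix~A]{zhao2026}. The derivative of $\cS$ at $\bar U$ is $\cB h=-D^{-1}\cA^{-1}(v\cdot\nabla h)$. Zhao et al.\ prove that if $b=\|\cB\|_{\cX\to\cX}<\kappa<1$ and $\|W_0-\bar U\|_\cX$ is small enough, then the iterates $W_{k+1}=\cS(W_k)$ satisfy $\|W_k-\bar U\|_\cX\le\kappa^k\|W_0-\bar U\|_\cX$.

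The operator $\cB$ extends to $\cH$ through
\begin{equation}
 \langle\cB h,\phi\rangle_E=\frac1D\int ph\,v\cdot\nabla\phi .
 \label{eq:B}
\end{equation}
Our rates are expressed by
\begin{equation}
 \rho=\|\cB\|_{\cH\to\cH},\qquad \sigma_\omega=\sqrt{(1-\omega)^2+\omega^2\rho^2}\quad(0<\omega\le1).
 \label{eq:rho}
\end{equation}
Note that $\sigma_\omega<1$ exactly when $\omega(1+\rho^2)<2$. The bound $\rho\le\sqrt{C_P}\|v\|_\infty/D$, with $C_P$ the Poincar\'e constant of $p$, is observed in \citep{zhao2026}, but it is not used there as a convergence criterion.

\section{Self-Bootstrap EPR with Step Control}
\label{sec:method}

The starting point is the classical relaxation \citep{mann1953}
\begin{equation}
 W_{k+1}=(1-\omega)W_k+\omega\,\cS(W_k),\qquad 0<\omega\le1 .
 \label{eq:relaxed}
\end{equation}
The choice $\omega=1$ is the iteration of \citep{zhao2026}. A relaxed step is itself one EPR regression under $q_{W_k}$, with $F$ replaced by $\omega F-(1-\omega)\nabla W_k$.

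Algorithm~\ref{alg:main} adds two safeguards. It shortens the step when the scores before and after the EPR update differ too much. For $d\ge4$, it also keeps a moving average of the iterates during each run of shortened steps, and restarts from that average once the run is long enough. The averaging is in the spirit of \citep{polyak1992}, although its role here is to improve spatial regularity. Each iteration costs one EPR solve.

\begin{algorithm}[ht]
\caption{Self-bootstrap EPR with step control}
\label{alg:main}
\begin{algorithmic}[1]
\Require initial potential $W_0\in\bar U+\cX$, relaxation parameter $\omega\in(0,1]$
\State $t_0\gets0$, $Z\gets0$, $m\gets0$
\For{$k=0,1,2,\ldots$}
 \State $V_k\gets\cS(W_k)$, \quad $\xi_k\gets(1+t_k)D^{-2}\|\nabla(V_k-W_k)\|_\infty^2$
 \If{$\xi_k\le1$} \Comment{regular step}
  \State $\omega_k\gets\omega$, \quad $Z\gets0$, \quad $m\gets0$
 \Else \Comment{clipped step}
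  \State $\omega_k\gets\omega/(2\xi_k)$, \quad $Z\gets(1-\omega_k)Z+\omega_kW_k$, \quad $m\gets(1-\omega_k)m+\omega_k$
 \EndIf
 \State $W_{k+1}\gets(1-\omega_k)W_k+\omega_kV_k$, \quad $t_{k+1}\gets t_k+\omega_k$
 \If{$d\ge4$ and $m\ge1-1/d$} \Comment{restart}
  \State $W_{k+1}\gets Z/m$, \quad $Z\gets0$, \quad $m\gets0$
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\label{sec:theory}

Assumption~\ref{ass:main} is in force throughout this section.

\subsection{An exact orthogonality relation}

\begin{proposition}
\label{prop:orth}
For every $W\in\bar U+\cX$,
\begin{equation}
 \langle\cS(W)-\bar U,\;W-\bar U\rangle_E=0.
 \label{eq:orth}
\end{equation}
In particular, $\|W-\bar U\|_E\le\|\cS(W)-W\|_E\le\|\nabla(\cS(W)-W)\|_\infty$.
\end{proposition}

The update is computed under $q_W$, yet \eqref{eq:orth} holds under the unknown density $p$, however far $W$ is from $\bar U$. Thus $\cS(W)-W$ is always a descent direction for the Fisher divergence, and the residual in Algorithm~\ref{alg:main} bounds the error with constant one.

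\subsection{Global convergence}

\begin{theorem}
\label{thm:global}
Let $\omega\in(0,1]$ and $W_0\in\bar U+\cX$ be arbitrary, and let $W_k$ be generated by Algorithm~\ref{alg:main}.
\begin{enumerate}
 \item[(i)] We have $\|W_k-\bar U\|_\cX\to0$. Hence $q_{W_k}\to p$ and $-D\log q_{W_k}\to U$ in $C^{2,\alpha}(\overline\Omega)$.
 \item[(ii)] If $\omega(1+\rho^2)<2$, there are only finitely many clipped steps and restarts, and
 \[
  \limsup_{k\to\infty}\|W_k-\bar U\|_\cX^{1/k}\le\sigma_\omega<1.
 \]
\end{enumerate}
\end{theorem}

Descent of the Fisher divergence is not enough to prove this. The steps could be summable, and a potential with small energy error can still put most of its mass in a narrow spike. We exclude both possibilities with a second exact identity, \eqref{eq:Qrec} below, which keeps $(q_{W_k}/p)^{1/2}$ a supersolution of one fixed elliptic operator.

\subsection{The sharp stability threshold}

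\begin{theorem}
\label{thm:sharp}
The spectral radius of $\cB$ on $\cX$ equals $\rho$; in particular $\rho\le b$. For the constant-step iteration \eqref{eq:relaxed}, the following hold.
\begin{enumerate}
 \item[(i)] If $\omega(1+\rho^2)<2$ and $\sigma_\omega<\kappa<1$, there are $r,C>0$ such that $\|W_0-\bar U\|_\cX\le r$ implies $\|W_k-\bar U\|_\cX\le C\kappa^k\|W_0-\bar U\|_\cX$ for all $k$.
 \item[(ii)] If $\omega(1+\rho^2)>2$, there is $r>0$ such that every $\cX$-neighborhood of $\bar U$ contains a $W_0$ with $\sup_k\|W_k-\bar U\|_\infty>r$.
\end{enumerate}
\end{theorem}

Under the hypothesis $b<1$ of \citep{zhao2026}, Theorem~\ref{thm:global}(ii) applies with $\omega=1$. From any initial potential, Algorithm~\ref{alg:main} then becomes the original iteration after finitely many steps and converges with asymptotic factor at most $\rho\le b$.

On the other hand, the drifts $-\nabla U+\lambda v$, $\lambda>0$, share the landscape $U$, and their values of $\rho$ are proportional to $\lambda$. Since $\cB\ne0$ whenever $v\ne0$, amplifying any nonzero current eventually makes the original iteration unstable.

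\subsection{Approximate updates and simpler step rules}

\begin{corollary}
\label{cor:inexact}
Theorem~\ref{thm:global}(i) remains true if Algorithm~\ref{alg:main} uses $V_k=\cS(W_k)+e_k$, where $e_k\in\cX$ and $\|e_k\|_\cX\to0$.
\end{corollary}

The errors need not be small initially, and they need not be summable. The last result describes what remains when safeguards are omitted.

\begin{theorem}
\label{thm:plain}
Let $W_0\in\bar U+\cX$ be arbitrary.
\begin{enumerate}
 \item[(i)] In every dimension, Algorithm~\ref{alg:main} without restarts satisfies $\|W_k-\bar U\|_E\to0$.
 \item[(ii)] If $d\le3$, there is $\omega_0>0$, depending on the problem and on $\|W_0-\bar U\|_\cX$, such that for $0<\omega\le\omega_0$ the constant-step iteration \eqref{eq:relaxed} satisfies
 \[
  \|W_k-\bar U\|_E^2\le(1-\omega)^k\|W_0-\bar U\|_E^2,\qquad
  \limsup_{k\to\infty}\|W_k-\bar U\|_\cX^{1/k}\le\sigma_\omega<1.
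 \]
\end{enumerate}
\end{theorem}

\section{Discussion}
\label{sec:discussion}

By \eqref{eq:orth}, an EPR update turns the error through a right angle. Near the solution it also multiplies the length of the error by a factor of up to $\rho$. A strong current therefore makes the full step overshoot, but the update direction remains a descent direction. This is why controlling the step suffices, without continuation in $D$.

Like the theorem they extend, our results concern the population iteration for the pure EPR loss on a bounded domain. They do not analyze finite samples, a particular flow architecture, or the Hamilton--Jacobi--Bellman penalty of EPR-NF, and we report no experiments. An implementation would have to estimate the supremum norm in the step rule. We give no explicit bound on the number of clipped steps. For $d\ge4$, we do not know whether the restarts are needed for convergence in $C^{2,\alpha}$.

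\section{Conclusion}
\label{sec:conclusion}

With a step control that uses only its own residuals, self-bootstrap EPR recovers the landscape from any initial potential and for any stationary current. Below the sharp threshold $\omega(1+\rho^2)=2$, the control eventually switches off and the convergence is geometric.

\appendix

\section{Theoretical Derivations and Proofs}
\label{app:proofs}

Dividing $F$ and all potentials by $D$ leaves the densities, $\cB$ and $\xi_k$ unchanged, so we take $D=1$. We write $\|\cdot\|$ for the $L^2(p)$ norm and set
\[
 G(h)=\cS(\bar U+h)-\bar U,\qquad N=\max\{d,3\}.
\]
Constants may depend on $\Omega$, $p$, $v$ and $\alpha$. The function $g=G(h)\in\cH$ is characterized by
\begin{equation}
 \int pe^{-h}(v+\nabla g)\cdot\nabla\phi=0\qquad\text{for all }\phi\in H^1(\Omega).
 \label{eq:weak}
\end{equation}
We use four standard facts.
\begin{enumerate}
 \item[(F1)] \emph{De Giorgi--Nash and Schauder estimates for the conormal problem} \citep{GT,lieberman2013}. If $\|h\|_\infty\le R$, then $\|G(h)\|_{C^{0,\gamma}}\le C(R)$ for some $\gamma=\gamma(R)\in(0,\alpha]$. If $j\in\{0,1\}$, $0<\gamma\le\alpha$ and $\|h\|_{C^{j,\gamma}}\le R$, then $\|G(h)\|_{C^{j+1,\gamma}}\le C(R,\gamma)$.
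 \item[(F2)] \emph{Weak Harnack inequality.} If $0<\psi\in C^2(\overline\Omega)$, $\partial_n\psi=0$ and $\cA\psi+K\psi\ge0$, then
 \[
  \int_{\Omega\cap B(x,r)}\psi\le C(K)\,|B(x,r)|\,\psi(x)\qquad(x\in\overline\Omega,\ r>0).
 \]
 For small $r$ this is \citep[Theorem~8.18]{GT}, applied near the boundary after flattening and even reflection. A chain of balls then gives $\int\psi\le C(K)\min\psi$, which covers the other radii.
 \item[(F3)] \emph{Potential estimate.} If a Lipschitz function $\phi$ vanishes on a set of measure at least $|\Omega|/2$, then $|\phi(x)|\le C\int|x-y|^{1-d}|\nabla\phi(y)|\dd y$. This follows from the cone estimate \citep[Lemma~4.15]{AF} and the $L^1$ Poincar\'e inequality.
 \item[(F4)] \emph{Stampacchia's lemma} \citep[Chapter~II, Lemma~B.1]{KS}. Let $\chi>1$, and let $A\ge0$ be nonincreasing with $(\ell'-\ell)A(\ell')^{1/\chi}\le CA(\ell)$ for all $\ell'>\ell\ge0$. Then, for each $\ell\ge0$, $A$ vanishes at $\ell+2^{\chi/(\chi-1)}CA(\ell)^{1-1/\chi}$.
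\end{enumerate}

\subsection{Two exact identities}

Replacing $\phi$ by $e^h\phi$ in \eqref{eq:weak} and using \eqref{eq:divfree} gives the error equation of \citep{zhao2026}:
\begin{equation}
 -\cA g=(v+\nabla g)\cdot\nabla h,\qquad\partial_ng=0.
 \label{eq:strong}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:orth}]
Let $h=W-\bar U$ and take $\phi=e^h$ in \eqref{eq:weak}. This gives $\int p(v+\nabla g)\cdot\nabla h=0$, so $\langle g,h\rangle_E=0$ by \eqref{eq:divfree}. Consequently $\|g-h\|_E^2=\|g\|_E^2+\|h\|_E^2\ge\|h\|_E^2$. The last inequality of the proposition holds because $\int p=1$.
\end{proof}

\paragraph{The Bohm potential}
For $h\in\cX$ define
\begin{equation}
 Q(h)=-\cA h-\tfrac12|\nabla h|^2,\qquad\text{so that}\qquad
 \cA e^{-h/2}=\tfrac12Q(h)\,e^{-h/2}.
 \label{eq:Q}
\end{equation}
At each point of $\overline\Omega$, $Q(h)$ is a concave function of $h$. Let $e\in\cX$ and $\delta=G(h)+e-h$. Expanding the square gives
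\[
 Q(h+\omega\delta)=Q(h)+\omega(-\cA\delta-\nabla h\cdot\nabla\delta)-\tfrac12\omega^2|\nabla\delta|^2.
\]
By \eqref{eq:strong}, the expression in parentheses equals $(v-\nabla e)\cdot\nabla h-\cA e+\cA h+|\nabla h|^2$. Hence
\begin{equation}
 Q(h+\omega\delta)=(1-\omega)Q(h)+\omega\Bigl[\tfrac12|\nabla h|^2+(v-\nabla e)\cdot\nabla h-\cA e\Bigr]-\tfrac12\omega^2|\nabla\delta|^2.
 \label{eq:Qrec}
\end{equation}
The nonlocal quantity $G(h)$ has disappeared from the term of first order in $\omega$.

We also use the classical link between positive solutions of Schr\"odinger equations and form bounds; see \citep{JMV}. For Lipschitz $\phi$, integration by parts gives
\[
 \int pQ(h)\phi^2+\tfrac12\|\phi\nabla h\|^2=-2\int p\,\phi\nabla h\cdot\nabla\phi\le2\|\phi\nabla h\|\,\|\nabla\phi\|.
\]
By Young's inequality,
\begin{align}
 \int pQ(h)\phi^2&\le2\|\nabla\phi\|^2&&\text{for every }h\in\cX,\label{eq:form1}\\
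 \|\phi\nabla h\|^2&\le16\|\nabla\phi\|^2+4K\|\phi\|^2&&\text{if }Q(h)\ge-K.\label{eq:form2}
\end{align}

\subsection{Linearization and the stability threshold}

\begin{lemma}
\label{lem:lin}
Let $h\in\cX$. If $\|h\|_\infty\le R$, then
\begin{equation}
 \|G(h)\|_E\le C_R\|h\|_E,\qquad\|G(h)-\cB h\|_E\le C_R\|h\|_\infty\|h\|_E.
 \label{eq:linE}
\end{equation}
If $\|h\|_{C^{1,\alpha}}$ is sufficiently small, then
\begin{equation}
 \|G(h)\|_\cX\le C\|h\|_{C^{1,\alpha}},\qquad\|G(h)-\cB h\|_\cX\le C\|h\|_{C^{1,\alpha}}^2.
 \label{eq:linX}
\end{equation}
\end{lemma}

\begin{proof}
Let $g=G(h)$. By \eqref{eq:weak} and \eqref{eq:divfree}, $\int pe^{-h}\nabla g\cdot\nabla\phi=\int p(1-e^{-h})v\cdot\nabla\phi$. Taking $\phi=g$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}
 \int pe^{-h}|\nabla g|^2\le\|v\|_\infty^2\int p\,(e^h+e^{-h}-2).
 \label{eq:energy}
\end{equation}
Subtracting \eqref{eq:B} instead gives
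\[
 \langle g-\cB h,\phi\rangle_E=\int p(1-e^{-h})\nabla g\cdot\nabla\phi+\int p(1-e^{-h}-h)\,v\cdot\nabla\phi.
\]
These two relations and the Poincar\'e inequality yield \eqref{eq:linE}.

Since $\cA^{-1}$ is bounded, \eqref{eq:strong} implies $\|g\|_\cX\le C(1+\|g\|_\cX)\|h\|_{C^{1,\alpha}}$. This gives the first bound in \eqref{eq:linX}. The second follows from $\cA(g-\cB h)=-\nabla g\cdot\nabla h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Applying \eqref{eq:divfree} to products of smooth functions shows that the form \eqref{eq:B} is antisymmetric. Thus $\cB$ is skew-adjoint on $\cH$, as is familiar from splittings of a linear system into symmetric and skew parts \citep{widlund1978}. It is compact on $\cH$ and on $\cX$, because it factors through the embeddings into $L^2$ and $C^{1,\alpha}$, respectively.

An eigenfunction in the complexification of $\cH$ with eigenvalue $\lambda\ne0$ is a weak Neumann solution of $\lambda\cA h=-v\cdot\nabla h$. By $W^{2,q}$ and Schauder regularity, its real and imaginary parts lie in $\cX$. Hence $\cB$ has the same spectrum on both spaces. This spectrum lies in $\mathrm{i}[-\rho,\rho]$ and contains $\pm\mathrm{i}\rho$. So on $\cX$ the operator $\cB$ has spectral radius $\rho$, and $T=(1-\omega)I+\omega\cB$ has spectral radius $\sigma_\omega$. The error $h_k=W_k-\bar U$ satisfies
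\[
 h_{k+1}=Th_k+\omega\bigl(G(h_k)-\cB h_k\bigr).
\]

(i) Fix $\kappa'\in(\sigma_\omega,\kappa)$. The norm $\sup_{j\ge0}(\kappa')^{-j}\|T^jh\|_\cX$ is equivalent to $\|h\|_\cX$, and $T$ has norm at most $\kappa'$ for it. By \eqref{eq:linX}, each step started in a small ball multiplies this norm by at most $\kappa$.

(ii) Here $\sigma_\omega>1$, so $\rho>0$. Let $P$ be the orthogonal projection in $\cH$ onto the nonzero finite-dimensional space $\ker(\cB^2+\rho^2)\subset\cX$. It commutes with $T$. Since $\|Th\|_E^2=(1-\omega)^2\|h\|_E^2+\omega^2\|\cB h\|_E^2$ and $\cB$ is compact, there is $\sigma'<\sigma_\omega$ with
\[
 \|TPh\|_E=\sigma_\omega\|Ph\|_E,\qquad\|T(I-P)h\|_E\le\sigma'\|(I-P)h\|_E.
\]
Choose $\varepsilon>0$ with $\sigma_\omega-2\varepsilon>\max\{1,\sigma'+2\varepsilon\}$. By \eqref{eq:linE}, there is $r>0$ such that $\|G(h)-\cB h\|_E\le\varepsilon\|h\|_E$ whenever $\|h\|_\infty\le r$. If $\|h_k\|_\infty\le r$ and $\|(I-P)h_k\|_E\le\|Ph_k\|_E$, then
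\[
 \|Ph_{k+1}\|_E\ge(\sigma_\omega-2\varepsilon)\|Ph_k\|_E,\qquad
 \|(I-P)h_{k+1}\|_E\le(\sigma'+2\varepsilon)\|Ph_k\|_E\le\|Ph_{k+1}\|_E.
\]
Take any nonzero $h_0$ in the range of $P$. If $\|h_k\|_\infty\le r$ for all $k$, then $\|Ph_k\|_E\to\infty$. But $\langle h,\varphi\rangle_E=\int ph\,\cA\varphi$ for $\varphi\in\cX$, so $\|Ph\|_E\le C\|h\|_\infty$. This is a contradiction.
\end{proof}

\subsection{Estimates without uniform ellipticity}

Set $s=1+1/N$ and
\[
 [h]=\sup_{x\in\overline\Omega,\ r>0}\left(\frac1{|B(x,r)|}\int_{\Omega\cap B(x,r)}e^{s(h(x)-h(y))}\dd y\right)^{1/s}.
\]
A bound on $[h]$ is a Muckenhoupt $A_1$ bound on $e^{-sh}$. The use of such weights in place of uniform ellipticity goes back to Fabes, Kenig and Serapioni \citep{FKS}. Radii above $\operatorname{diam}\Omega$ do not affect the supremum, and small interior balls show that $[h]\ge1$. H\"older's inequality therefore gives
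\begin{equation}
 [\theta h+f]\le e^{2\|f\|_\infty}[h]^\theta\le e^{2\|f\|_\infty}[h]\qquad(0\le\theta\le1).
 \label{eq:stable}
\end{equation}

\begin{lemma}
\label{lem:sup}
For each $M$, $\|G(h)\|_\infty$ is bounded on $\{h\in\cX:[h]\le M\}$. If $h_j$ lies in this set and $\|h_j\|_E\to0$, then $\|G(h_j)\|_\infty\to0$.
\end{lemma}

\begin{proof}
Constants may depend on $M$. Let $g=G(h)$, $c=e^{\max h}$ and $w=ce^{-h}\ge1$. The definition of $[h]$ at a maximum point of $h$ gives $\|w\|_{L^s}\le C$. Since $\int ph=0$, we have $c\ge1$, and Jensen's inequality gives $c\le\int pw\le C$.

Put $\chi=1+1/d$, so that $(d-1)\chi<d$. By H\"older's inequality, $\int_{\Omega\cap B(y,r)}w\le M|B(y,r)|w(y)$. Summing over dyadic annuli gives $\int|x-y|^{(1-d)\chi}w(x)\dd x\le Cw(y)$. For $\phi$ as in (F3), Minkowski's integral inequality and $w\ge1$ then yield
\begin{equation}
 \Bigl(\int w|\phi|^\chi\Bigr)^{1/\chi}\le C\int w^{1/\chi}|\nabla\phi|\le C\int w|\nabla\phi|.
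 \label{eq:wsob}
\end{equation}

Let $\mu$ be a median of $g$ for Lebesgue measure. For $\ell\ge0$, set $\phi_\ell=(g-\mu-\ell)_+$ and $A(\ell)=\int_{\{\phi_\ell>0\}}w$. Testing \eqref{eq:weak} with $\phi_\ell$ gives $\int w|\nabla\phi_\ell|^2\le CA(\ell)$, and hence $\int w|\nabla\phi_\ell|\le CA(\ell)$. By \eqref{eq:wsob}, $(\ell'-\ell)A(\ell')^{1/\chi}\le CA(\ell)$ for $\ell'>\ell$. Thus (F4) gives
\begin{equation}
 \max g-\mu\le\ell+CA(\ell)^{1-1/\chi}\qquad\text{for every }\ell\ge0.
 \label{eq:level}
\end{equation}
The same argument applies to $-g$. Since $\|g\|_\infty\le\max g-\min g$, the choice $\ell=0$ proves the first claim.

For the second claim, $h_j\to0$ in $L^2$, the functions $e^{h_j}$ are uniformly bounded, and $e^{-h_j}$ is bounded in $L^s$ with $s>1$. By Vitali's theorem, the right side of \eqref{eq:energy} tends to zero. Hence $\int w_j|\nabla g_j|\to0$. Applying \eqref{eq:wsob} to $\phi_0$ gives $\ell A_j(\ell)^{1/\chi}\le C\int w_j|\nabla g_j|$, so $A_j(\ell)\to0$ for each $\ell>0$. Now let $j\to\infty$ and then $\ell\to0$ in \eqref{eq:level} and in its analogue for $-g_j$.
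\end{proof}

Define $\Lambda=4$ for $d\le3$ and $\Lambda=2d/(d-1)$ for $d\ge4$.

\begin{lemma}
\label{lem:criteria}
Let $K\ge0$ and $h\in\cX$ with $Q(h)\ge-K$. Suppose that one of the following inequalities holds for all Lipschitz $\phi$:
\[
 \text{\rm(a)}\quad\|\phi\nabla h\|\le\Lambda\|\nabla\phi\|+K\|\phi\|,\qquad\qquad
 \text{\rm(b)}\quad\int pQ(h)\phi^2\le\|\nabla\phi\|^2+K\|\phi\|^2.
\]
Then $[h]\le C(K)$.
\end{lemma}

\begin{proof}
Constants may depend on $K$. Let $\psi=e^{-h/2}$, $\nu=2N/(N-2)$ and
\[
 \beta_0=2s/\nu=1-1/N-2/N^2.
\]
Then $\beta_0\Lambda<2$, because $\beta_0=4/9$ for $d\le3$ and $\beta_0<1-1/d$ for $d\ge4$. Set $z=\psi^\beta$, where $\beta=\beta_0$ in case (a) and $\beta=1$ in case (b). Let $\eta$ be Lipschitz. In case (a),
\[
 \|\nabla(z\eta)\|\le\tfrac12\beta_0\|z\eta\nabla h\|+\|z\nabla\eta\|
 \le\tfrac12\beta_0\Lambda\|\nabla(z\eta)\|+K\|z\eta\|+\|z\nabla\eta\|.
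\]
In case (b), testing the second equation in \eqref{eq:Q} with $z\eta^2$ gives
\[
 \|\nabla(z\eta)\|^2=\tfrac12\int pQ(h)(z\eta)^2+\|z\nabla\eta\|^2
 \le\tfrac12\|\nabla(z\eta)\|^2+K\|z\eta\|^2+\|z\nabla\eta\|^2.
\]
In both cases the first term on the right can be absorbed, so
\begin{equation}
 \|\nabla(z\eta)\|\le C\bigl(\|z\nabla\eta\|+\|z\eta\|\bigr).
 \label{eq:cacc}
\end{equation}

Fix $x\in\overline\Omega$ and $r\le\operatorname{diam}\Omega$. Let $|\cdot|_q$ be the $L^q$ norm on $\Omega\cap B(x,2r)$ for the measure $\mathrm{d}y/|B(x,2r)|$, whose mass is at most one. For $\phi$ vanishing outside $B(x,2r)$, the Gagliardo--Nirenberg inequality $\|\phi\|_{L^\nu}\le C\|\phi\|_{H^1}^{d/N}\|\phi\|_{L^2}^{1-d/N}$ on $\Omega$ gives
\[
 |\phi|_\nu\le C\bigl(r|\nabla\phi|_2+|\phi|_2\bigr).
\]
Choose $0\le\zeta\le1$ with $\zeta=1$ on $B(x,r)$, $\zeta=0$ outside $B(x,2r)$ and $|\nabla\zeta|\le1/r$. Put $\tau=1+N/2$, so that $(1-1/\tau)/\nu+1/\tau=1/2$. Using \eqref{eq:cacc} with $\eta=\zeta^\tau$ and then H\"older's inequality, we obtain
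\[
 |z\zeta^\tau|_\nu\le C|z\zeta^{\tau-1}|_2\le C|z\zeta^\tau|_\nu^{1-1/\tau}|z|_1^{1/\tau}.
\]
By \eqref{eq:Q} and $Q(h)\ge-K$, fact (F2) applies to $\psi$. Therefore
\[
 |z\zeta^\tau|_\nu\le C|z|_1\le C|\psi|_1^\beta\le Cz(x).
\]
Since $z^\nu=e^{-s'h}$ with $s'=\beta\nu/2\ge s$, H\"older's inequality gives $[h]\le C$.
\end{proof}

\begin{lemma}
\label{lem:boot}
Let $(h_k)$ and $(e_k)$ be finite or infinite sequences in $\cX$. Suppose that each $h_k$ is a convex combination of $h_0$ and the functions $G(h_j)+e_j$, $j<k$. If $\|h_0\|_\cX$, all $\|e_k\|_\cX$ and all $\|G(h_k)\|_\infty$ are at most $R$, then $\|h_k\|_\cX+\|G(h_k)\|_\cX\le C(R)$ for all $k$.
\end{lemma}

\begin{proof}
Consider any norm dominated by a multiple of $\|\cdot\|_\cX$. By convexity, a uniform bound on the $G(h_k)$ in that norm gives one on the $h_k$. We start from $L^\infty$ and alternate this observation with (F1). This bounds both sequences in $C^{0,\gamma}$, then in $C^{1,\gamma}$, then in $C^{2,\gamma}\subset C^{1,\alpha}$, and finally in $C^{2,\alpha}$.
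\end{proof}

\subsection{Global and inexact convergence}

We run Algorithm~\ref{alg:main} with $V_k=\cS(W_k)+e_k$ and $\|e_k\|_\cX\to0$; the exact case is $e_k=0$. Write
\[
 h_k=W_k-\bar U,\qquad g_k=G(h_k),\qquad\delta_k=g_k+e_k-h_k,\qquad\tilde h_{k+1}=h_k+\omega_k\delta_k.
\]
Thus $h_{k+1}=\tilde h_{k+1}$ unless a restart occurs. For both kinds of step,
\begin{equation}
 \omega_k\|\nabla\delta_k\|_\infty^2\le\frac1{1+t_k}\le1.
 \label{eq:rule}
\end{equation}

Call $(i,l)$ a \emph{cycle} if $h_l$ is produced by a restart that averages $h_i,\ldots,h_{l-1}$. An index $k$ is \emph{interior} if $i<k<l$ for some cycle. Cycles occur only for $d\ge4$, and their steps are clipped, so $\omega_j\le1/2$ for $i\le j<l$. With $\Pi=\prod_{i\le j<l}(1-\omega_j)$, the restart rule gives
\begin{equation}
 h_l=\frac1{1-\Pi}\sum_{j=i}^{l-1}a_jh_j,\qquad
 a_j=\omega_j\prod_{j<j'<l}(1-\omega_{j'}),\qquad
 \sum_{j=i}^{l-1}a_j=1-\Pi,\qquad\frac1{2d}\le\Pi\le\frac1d.
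 \label{eq:cycle}
\end{equation}
In particular, $(h_k)$ satisfies the convexity hypothesis of Lemma~\ref{lem:boot}. The next lemma shows that restarts preserve decay.

\begin{lemma}
\label{lem:cycle}
Let $\Phi:\cX\to[0,\infty)$ be convex and let $0<c\le1$. If $\Phi(\tilde h_{k+1})\le(1-c\omega_k)\Phi(h_k)$ for all large $k$, then $\Phi(h_k)\le Ce^{-c't_k}$ for some $C,c'>0$.
\end{lemma}

\begin{proof}
Fix a non-interior index $k_*$ from which the hypothesis holds. Let $(i,l)$ be a cycle with $i\ge k_*$. Then $\Phi(h_j)\le e^{-c(t_j-t_i)}\Phi(h_i)$ for $i\le j<l$.

Let $j_*$ be the first index for which $\Pi_*=\prod_{i\le j<j_*}(1-\omega_j)\le3/4$. Then $\Pi_*\ge3/8>\Pi$, so $j_*<l$. Moreover,
\[
 t_{j_*}-t_i\ge1-\Pi_*\ge\tfrac14,\qquad\sum_{j=j_*}^{l-1}a_j=1-\Pi/\Pi_*\ge\tfrac13.
\]
By convexity, $\Phi(h_l)\le(\frac23+\frac13e^{-c/4})\Phi(h_i)$. Since $t_l-t_i\le\log(1/\Pi)\le\log(2d)$, this is at most $e^{-c'(t_l-t_i)}\Phi(h_i)$ for some $c'\in(0,c]$ depending only on $c$ and $d$.

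Every $k\ge k_*$ is reached from $k_*$ by complete cycles and by single steps without restart. Multiplying the corresponding bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}(i) and Corollary~\ref{cor:inexact}]
\emph{Step 1: a lower bound on $Q$.}
By \eqref{eq:Qrec}, \eqref{eq:rule} and Young's inequality, there is $K\ge\|Q(h_0)\|_\infty$, independent of $k$, such that
\begin{equation}
 \omega_k\Bigl[\tfrac12\bigl(1-\tfrac1N\bigr)|\nabla h_k|^2-K\Bigr]
 \le Q(\tilde h_{k+1})-(1-\omega_k)Q(h_k)
 \le\omega_k\bigl[|\nabla h_k|^2+K\bigr].
 \label{eq:twosided}
\end{equation}
Induction, with the concavity of $Q$ at restarts, gives $Q(h_k)\ge-K$ for all $k$. Hence \eqref{eq:form2} holds for every $h_k$.

\emph{Step 2: $t_k\to\infty$.}
Suppose that $\sum_k\omega_k<\infty$. A cycle has $t_l-t_i\ge1-\Pi\ge3/4$, so there are finitely many restarts. Choose $i$ after all of them with $\sum_{j\ge i}\omega_j\le1/16$. For $k\ge i$, the upper bound in \eqref{eq:twosided} gives
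\[
 Q(h_k)\le\|Q(h_i)\|_\infty+K+\sum_{j=i}^{k-1}\omega_j|\nabla h_j|^2.
\]
Applying \eqref{eq:form2} to each $h_j$, we find $\int pQ(h_k)\phi^2\le\|\nabla\phi\|^2+C\|\phi\|^2$, with $C$ independent of $k$. By Lemma~\ref{lem:criteria}(b), $[h_k]$ is bounded. Lemmas~\ref{lem:sup} and~\ref{lem:boot} then bound $\|\delta_k\|_\cX$. Thus $\xi_k$ is bounded and $\inf_k\omega_k>0$, a contradiction.

\emph{Step 3: convergence in energy.}
By \eqref{eq:orth} and \eqref{eq:rule},
\begin{align*}
 \|\tilde h_{k+1}\|_E^2&=(1-2\omega_k)\|h_k\|_E^2+2\omega_k\langle h_k,e_k\rangle_E+\omega_k^2\|\delta_k\|_E^2\\
 &\le(1-\omega_k)\|h_k\|_E^2+\omega_k\Bigl(\|e_k\|_E^2+\frac1{1+t_k}\Bigr).
\end{align*}
The last bracket tends to zero. For each $\varepsilon>0$, Lemma~\ref{lem:cycle} therefore applies to $\Phi(h)=(\|h\|_E^2-\varepsilon)_+$ with $c=1$. Hence $\|h_k\|_E\to0$.

\emph{Step 4: there is $M$ such that $[h_k]\le M$ for infinitely many non-interior $k$.}
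It suffices to verify condition (a) of Lemma~\ref{lem:criteria} at such indices, with a uniform constant. For $d\le3$, \eqref{eq:form2} gives (a) at every index. Let $d\ge4$. By Step~2, there are infinitely many regular steps or infinitely many restarts.

Suppose that step $k$ is regular. Then $k$ is not interior, and $f=v+\nabla(g_k-h_k)$ satisfies $\|f\|_\infty\le\|v\|_\infty+1+\|\nabla e_k\|_\infty\le C$. Testing \eqref{eq:weak} with $e^{h_k}\phi^2$ gives
\[
 \int p\,(f+\nabla h_k)\cdot(\phi^2\nabla h_k+2\phi\nabla\phi)=0.
\]
With $X=\|\phi\nabla h_k\|$ and $Y=\|\nabla\phi\|$, this implies $X^2\le2XY+C\|\phi\|(X+2Y)$. If $X>2Y$, division by $X$ gives $X\le2Y+2C\|\phi\|$; otherwise this bound is trivial. Since $\Lambda\ge2$, (a) holds for $h_k$.

Now let $(i,l)$ be a cycle. The index $l$ is not interior. Iterate the lower bound in \eqref{eq:twosided} from $i$ to $l$, and use \eqref{eq:cycle} and Jensen's inequality:
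\[
 Q(\tilde h_l)\ge\tfrac12\bigl(1-\tfrac1d\bigr)\sum_{j=i}^{l-1}a_j|\nabla h_j|^2-K
 \ge\tfrac12\bigl(1-\tfrac1d\bigr)^2|\nabla h_l|^2-K.
\]
Applying \eqref{eq:form1} to $\tilde h_l$ gives $(1-1/d)^2\|\phi\nabla h_l\|^2\le4\|\nabla\phi\|^2+2K\|\phi\|^2$. Since $\Lambda=2d/(d-1)$, (a) holds for $h_l$.

\emph{Step 5: a uniform bound in $\cX$.}
By Lemma~\ref{lem:sup}, there is $\varepsilon>0$ such that $[h]\le e^2M$ and $\|h\|_E\le\varepsilon$ imply $\|G(h)\|_\infty\le1/2$. By Steps~3 and~4, we can choose a non-interior $i$ with $[h_i]\le M$ such that $\|h_k\|_E\le\varepsilon$ and $\|e_k\|_\infty\le1/2$ for all $k\ge i$. Consider the convex set
\[
 \mathcal C=\{\theta h_i+f:\ 0\le\theta\le1,\ f\in\cX,\ \|f\|_\infty\le1\}.
\]
By \eqref{eq:stable}, $[h]\le e^2M$ on $\mathcal C$. Suppose that $h_i,\ldots,h_k\in\mathcal C$. Then $\|g_k\|_\infty\le1/2$, so $g_k+e_k\in\mathcal C$ and $\tilde h_{k+1}\in\mathcal C$. Because $i$ is not interior, a restart at this step averages only iterates among $h_i,\ldots,h_k$. In either case $h_{k+1}\in\mathcal C$. By induction, $\|g_k\|_\infty\le1/2$ for all $k\ge i$. Lemma~\ref{lem:boot} now bounds $(h_k)$ and $(g_k)$ in $\cX$.

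\emph{Step 6: convergence in $\cX$.}
The embedding $\cX\subset C^{1,\alpha}$ is compact, so Steps~3 and~5 give $h_k\to0$ in $C^{1,\alpha}$. By \eqref{eq:linX}, $\|g_k+e_k\|_\cX\to0$. For each $\varepsilon>0$, Lemma~\ref{lem:cycle} therefore applies to $\Phi(h)=(\|h\|_\cX-\varepsilon)_+$ with $c=1$. Hence $\|h_k\|_\cX\to0$. The statements about densities follow from $q_{W_k}=pe^{-h_k}/\int pe^{-h_k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}(ii)]
Here $e_k=0$. Choose $\rho'>\rho$ with $\omega(1+\rho'^2)<2$, and put $c=\min\{1,\,2-\omega(1+\rho'^2)\}$. By part (i) and \eqref{eq:linE}, $\|g_k\|_E\le\rho'\|h_k\|_E$ for large $k$. For such $k$, \eqref{eq:orth} and $\omega_k\le\omega$ give
\[
 \|\tilde h_{k+1}\|_E^2\le\bigl((1-\omega_k)^2+\omega_k^2\rho'^2\bigr)\|h_k\|_E^2\le(1-c\omega_k)\|h_k\|_E^2.
\]
By Lemma~\ref{lem:cycle}, $\|h_k\|_E$ decays exponentially in $t_k$, and hence so does $\|\delta_k\|_E$. The gradients $\nabla\delta_k$ are bounded in $C^1(\overline\Omega)$, so interpolation gives $\|\nabla\delta_k\|_\infty\le C\|\delta_k\|_E^{2/(d+2)}$. Since $t_k\to\infty$, it follows that $\xi_k\to0$.

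All sufficiently late steps are therefore regular and coincide with \eqref{eq:relaxed}. As $h_k\to0$ in $\cX$, Theorem~\ref{thm:sharp}(i) applies from some index on, for each $\kappa\in(\sigma_\omega,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
(i) Steps~1--3 above remain valid when there are no restarts.

(ii) Take $\omega_k=\omega$ and $e_k=0$. Step~1 uses the step rule only through $\omega\|\nabla\delta_j\|_\infty^2\le1$, and its constant $K$ does not depend on $\omega$. Suppose that this inequality holds for all $j<k$. Then $Q(h_j)\ge-K$ for $j\le k$. Since $d\le3$, \eqref{eq:form2} and Lemmas~\ref{lem:criteria}(a), \ref{lem:sup} and~\ref{lem:boot} give
\[
 \|h_j\|_\cX+\|\nabla\delta_j\|_\infty\le R\qquad(j\le k),
\]
where $R$ depends on $\|h_0\|_\cX$ but not on $k$ or $\omega$. With $C_R$ from \eqref{eq:linE}, set
\[
 \omega_0=\min\bigl\{R^{-2},\ (1+C_R^2)^{-1},\ (1+\rho^2)^{-1}\bigr\}.
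\]
For $\omega\le\omega_0$ we get $\omega\|\nabla\delta_k\|_\infty^2\le1$, so by induction the bounds hold for all $k$. By \eqref{eq:orth} and \eqref{eq:linE},
\[
 \|h_{k+1}\|_E^2\le\bigl((1-\omega)^2+\omega^2C_R^2\bigr)\|h_k\|_E^2\le(1-\omega)\|h_k\|_E^2.
\]
The argument of Step~6 gives $h_k\to0$ in $\cX$, and Theorem~\ref{thm:sharp}(i) gives the rate.
\end{proof}

\end{document}
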